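# Worst-Case Congestion Below the Betweenness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study packet traffic on a network of $N$ identical first-in first-out routers, with uniform random injection and one fixed route for each ordered pair of nodes. Congestion is taken to begin at the injection rate $\gamma_c=(N-1)/B$, where $B$ is the maximal betweenness. We ask how large the queues can be at a fixed fraction $\rho<1$ of this rate. For every network and routing, the stationary mean number of packets is at most $\exp(N^C)$. For every $\rho>1/3$ we construct sparse networks, with routings that asymptotically attain the vertex separator bound, in which it is at least $\exp(N^c)$. When these networks start empty, their time-averaged backlog grows linearly for $\exp(N^c)$ steps with high probability. The restriction $\rho>1/3$ applies to random tie-breaking, and disappears if ties are broken by a suitable fixed ranking of the routes.

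---

A router that is busy half of the time is not usually regarded as a bottleneck. The textbook estimate for the number of packets it holds at load $\rho$ is $\rho/(1-\rho)$, so a million half-loaded routers should hold about a million packets between them. Estimates of this kind go back to Kleinrock [1] and underlie much of the work on traffic in complex networks [2,3]. They turn routing into a counting problem: choose the routes so that the busiest node carries as few as possible. Sreenivasan, Cohen, López, Toroczkai and Stanley [4] showed that vertex separators limit how well this can be done. They asked how the ultimate carrying capacity of a network should be characterized, and which routings achieve it.

Counting routes ignores the timing of packets, which every queue alters. This leaves two questions. (1) How many packets can accumulate below the threshold given by the count? (2) Does a routing that is optimal by this count guarantee free flow on observable time scales?

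In this Letter we answer both for the model of Ref. [4], at every fixed load between $1/3$ and $1$. The worst-case backlog is $\exp(N^{\Theta(1)})$, and an asymptotically optimal routing can accumulate packets steadily for a comparable time. The networks that show this are built for the purpose. We make no such claim about typical scale-free networks.

The closest published results are the following. With exponential service times, drawn afresh at each node, the textbook estimate is exact [5]. For constant service times, Harchol-Balter and Wolfe [6] showed that it bounds the mean delay when routing is Markovian, and gave a network where it does not. Bramson [7] proved by an entropy argument that first-in first-out (FIFO) networks are stable at loads below one if the mean service time depends only on the node. His theorem gives no bound in terms of the network size, and our upper bound is a quantitative version of his argument. FIFO networks can be unstable when service times depend on the packet class [8] or when an adversary injects the packets [9,10]. Spontaneous oscillations occur in heavily loaded closed networks with priorities [11]. In our setting, by contrast, all routers are identical and all routes receive random traffic at the same rate.

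*The Model and the Result.* A static routing protocol (SRP) assigns a simple path to each ordered pair of nodes. At each step, every node independently creates a packet with probability $\gamma$, addressed to a uniformly chosen other node. Packets that reach their destination disappear. The others arriving at a node, including a newly created one, are appended to its queue in random order. Every nonempty queue then forwards its first packet. Let $n(t)$ be the number of packets in the network.

The betweenness of a node is the number of routes along which it forwards packets, and $B$ is the largest betweenness. At the rate

$$\gamma=\rho\gamma_c,\qquad \gamma_c=\frac{N-1}{B}, \tag{1}$$

the busiest node has load $\rho$. Every SRP satisfies $B\ge B_T$, where $B_T$ is the maximum of $2|V_1||V_2|/|X|$ over node sets $X$ separating $V_1$ from $V_2$ [4]. The factor 2 appears because we count ordered pairs.

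**Theorem.** *Fix $0<\rho<1$, let $\gamma=\rho\gamma_c$, and let $N$ be sufficiently large.*

*(A) There is an absolute constant $C$ such that every network, with any SRP and any tie-breaking rule, satisfies $\mathbb E\,n(t)\le\exp(N^C)$ for all $t$ when started empty.*

*(B) Let $\rho>1/3$ and $\varepsilon>0$. For some $c=c(\rho,\varepsilon)>0$ there are a network with $N$ nodes and $O(N)$ edges, and an SRP with $B=(1+o(1))B_T$, with the following properties. If the network starts empty, then with probability $1-o(1)$*

$$\frac1t\sum_{s\le t}n(s)\ \ge\ N^{-\varepsilon}\cdot N\gamma t\qquad\text{for all }N^\varepsilon\le t\le \exp(N^c). \tag{2}$$

*In the stationary state, $\mathbb E\,n\ge\exp(N^c)$.*

*If ties are broken by a suitable fixed ranking of the routes, (B) holds for every $\rho\in(0,1)$.*

The empty state can be reached from every state, so (A) shows that the stationary state exists, is unique, and obeys the same bound. In Eq. (2), $N\gamma t$ is the expected number of packets created up to time $t$. By Little's law the stationary mean delay in (B) is also $\exp(N^{\Theta(1)})$.

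*The Upper Bound.* Each route has rate $\nu=\rho/B\ge\rho/N^2$. A *stream* consists of the arrivals of one route at one of its nodes, and carries at most one packet per step. For a stream and a family of disjoint time intervals $I$, containing $a_I$ arrivals each, put

$$\Phi=\sum_I|I|\,f(a_I/|I|),\qquad U=\sum_I\big|a_I-\nu|I|\big|,$$

where $f(x)=x\ln(x/\nu)-x+\nu\ge0$. By convexity, merging intervals increases neither quantity. A subscript $S$ refers to the partition of $[0,t)$ into *cells* of length $S$.

Let $\omega=N^{-a}$ for a large integer constant $a$. Write $\lesssim$ for inequality up to a power of $N$ that does not depend on $a$. On $[0,1]$ we have $|f(x)-f(y)|\lesssim|x-y|^{1/2}$. Put $\Gamma=\omega^{-4}$, $H=\omega^{-2}$ and $n_0=\Gamma^{H+N+1}$. We use the scales $S=\Gamma,\Gamma^2,\dots,\Gamma^{H+N}$.

**Claim.** *Let $n(0)\le n_0$, and let $t\ge n_0^2$ be a multiple of $n_0$. If every injection stream has $U_\Gamma\le2\omega^2t$, then $n(s)\le n_0$ for some $0<s\le t$.*

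*Proof.* Let $q(s)$ be the queue at a node before the arrivals of step $s$. The $h\le NS$ packets that arrive in a cell $I=[s,s')$ are served in $I'=[s+q(s),s'+q(s'))$. The length $|I'|=S+\Delta q$ equals $h$ plus the number of idle steps in $I$. Replacing $I$ by $I'$ changes the sum of $\Phi$ over the streams served at the node by

$$-h\ln(|I'|/S)+\rho_v\,\Delta q,$$

where $\rho_v\le\rho$ is its load. There are three cases.

- If the node never idles in $I$, then $h\ln(h/S)\ge\Delta q+(\Delta q)^2/(2NS)$.
- If it idles and $\Delta q\le0$, then $h\ln(|I'|/S)\ge|I'|\ln(|I'|/S)\ge\Delta q$.
- If it idles and $\Delta q>0$, then $h\ln(|I'|/S)\ge0$.

Over all nodes, let $Y_S$ be the sum of $(\Delta q)^2/(2NS)$ in the first case and $Z_S$ the sum of $\Delta q$ in the third.

The intervals $I'$ cover $[n_0,t)$ and have length at most $(N+1)S$. By merging them we approximate the cells of length $\Gamma S$ in this range with relative error $O(N/\Gamma)$. The injection streams have $\Phi_S\lesssim\omega t$. Hence the sum $\Psi_S$ of $\Phi_S$ over all other streams satisfies

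$$\Psi_{\Gamma S}-\Psi_S+Y_S-Z_S\lesssim\omega t. \tag{3}$$

In the third case a busy period begins inside the cell and continues past its end. If $\ell$ packets arrive in that busy period before time $t$, then $\Delta q\le\min(NS,\ell)$. Busy periods with $\ell\le\omega S$ contribute at most $\omega t$ per node and scale. At all remaining scales together, a busy period contributes at most $2N\ell/\omega$. The sum of $Z_S$ over the first $H$ scales is therefore $\lesssim H\omega t+t/\omega$.

Since $0\le\Psi_S\lesssim t$, summing (3) gives a scale $S\le\Gamma^H$ with $Y_S+Z_S\lesssim\omega t$. By the Cauchy–Schwarz inequality,

$$\sum|\Delta q|\le n_0+2\sum(\Delta q)^+\lesssim\sqrt\omega\,t$$

at this scale, and hence at every coarser one.

Replacing $I$ by $I'$ increases $U$ by at most $|\Delta q|$. Follow each route, coarsening by the factor $\Gamma$ at each hop as above. At the scale $S^*=\Gamma^NS$, every stream then has $U\lesssim\sqrt\omega\,t$. If a node never idles in a cell $I$ of this scale, then

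$$(1-\rho)S^*\le|\Delta q|+\sum|a_I-\nu S^*|,$$

where the sum is over its streams. Such cells have total length $\lesssim\sqrt\omega\,t$, which is less than $t$ for large $a$. So there is a cell in which every node idles. At its end, $n\le N^2S^*+N\le n_0$. ∎

An injection stream has $\mathbb E\,U_\Gamma\le\omega^2t$. By the bounded differences inequality, the hypothesis on the injections fails with probability at most $N^2e^{-2\omega^4t}$. Now start empty, and let $t-\ell$ be the last time up to $t$ at which $n\le n_0$. Then $n(t)\le n_0+N\ell$. Applying the Claim from that time, with $\ell$ rounded down to a multiple of $n_0$, gives

$$\mathbb E\,n(t)\le n_0+Nn_0^2+\sum_{\ell\ge n_0^2}(n_0+N\ell)N^2e^{-\omega^4\ell}\le2Nn_0^2 .$$

This proves (A).

*Plan of the Construction.* For (B) we build a subnetwork, the *machine*, in two parts. The first turns random traffic into a reliable clock. The second is a cascade that uses periodic queues to create longer queues of longer period. Its stages lose so little that polynomially many nodes suffice to reach exponential scales.

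Let $K\to\infty$ be an integer and let $\delta=K^A$, where the integer constant $A$ is chosen last. The notation $K^{O(1)}$ always means a power whose exponent does not depend on $A$. The cascade will fix a number $\eta\le K^{-20}$ with $1/\eta=K^{O(1)}$. Put

$$T=K\delta/\eta,\qquad k_0=\lfloor\sqrt K\rfloor,\qquad k=k_0K^2,\qquad\Omega=\delta^{300k_0}.$$

Choose distinct primes $p_1,\dots,p_K$ between $K$ and $K^2$. We omit the rounding of lengths to integers.

A *flow* is the traffic of a set of sources that share a route through the machine. We prescribe the rates of the flows, and realize them at the end with total error below $\delta^{-400}$. Packets created at machine nodes are served once and leave. We call them *noise*. Their total rate is also below $\delta^{-400}$.

Some packets are called *tokens*. For each token and node, let $\xi=1$ if the token would lose a two-way tie there, and $\xi=0$ otherwise. Under random tie-breaking these are independent, with mean $\bar\xi=1/2$. Under a ranking we put tokens first, so $\bar\xi=0$. The hypothesis on $\rho$ lets us fix $\lambda$ and $\kappa$ with

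$$\alpha:=\frac1{1-\lambda}-1-\bar\xi>0,\qquad1<\kappa\le\frac65,\qquad\kappa\lambda<\min\Big(\rho,\frac12\Big).$$

We work in a time window of length $\Omega$, on the following event $\mathcal E$. Every flow or union of flows used below, including the noise, injects $r\ell\pm(\sqrt{Kr\ell}+K)$ packets in any $\ell$ consecutive steps, where $r$ is its rate. Every sum of $\ell$ consecutive variables $\xi$ of an injected token is $\bar\xi\ell\pm\sqrt{K\ell}$. Since $\ln\Omega=o(K)$, Bernstein's inequality shows that $\mathcal E$ fails with probability less than $\Omega^{-2}$.

*Ploughs.* A single token can compress a flow. A *plough* of size $m$ is a path $v_0,\dots,v_m$ followed by a flow of rate $\lambda$, the *carrier*. Tokens follow the same path, but visit one extra node between each $v_s$ and $v_{s+1}$. At $v_s$ we call time $x+s$ *slot* $x$. Between consecutive nodes, a carrier packet keeps its slot and a token moves to the next slot.

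**Lemma 1.** *Suppose there is no noise and the queue at $v_0$ is at most $K^{O(1)}$. No packet waits more than one step at any of $v_1,\dots,v_m$. Suppose a token is served at $v_0$ in slot $x$, and no token in the next $3m$ slots. Then, up to errors $K^{O(1)}\sqrt m$, it is served at $v_m$ in slot $x+(1+\bar\xi)m$, and a solid train of carrier packets fills the next $\alpha m$ slots. Carrier packets between this train and the next token are not delayed after $v_0$.*

*Proof.* The packets arriving at $v_{s+1}$ in $\ell$ consecutive slots left $v_s$ in $\ell+1$ consecutive slots. This proves the first statement. If $v_s$ served a token in the last of these slots, at most $\ell$ packets arrive. So every token finds the queue empty.

Put $y_0=x$, and let $y_1<y_2<\cdots$ be the later idle slots of $v_0$. On $\mathcal E$ we have $y_s=x+s/(1-\lambda)$ up to the stated error. By induction on $s$, the token is served at $v_s$ in slot

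$$x_s=\min(x_{s-1}+1+\xi_s,\;y_s),\qquad x_0=x,$$

the carrier fills $(x_s,y_s]$, and later slots are unchanged up to the next token. Thus

$$x_m=\min_{0\le j\le m}\Big[y_j+\sum_{j<s\le m}(1+\xi_s)\Big].$$

Since $\alpha>0$, the term $j=0$ is minimal up to the stated error. ∎

*Gates and Barriers.* A *gate* of size $m$ is a node fed by $k$ ploughs of size $m$. A fraction $\kappa/k$ of each carrier, its *tap*, continues along a private path to this node. The node is overloaded only when most of the trains arrive together, so it acts as a majority element in the manner of von Neumann [12]. Other packets crossing it are *passengers*.

A token is *due* at the gate $\beta m$ steps after the end of its train would arrive according to Lemma 1, where $\beta=(\kappa-1)\alpha/10$. The due time is the time at which it enters the plough plus a constant, which we adjust through the length of the private path.

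The clock will have $K^{O(1)}$ gates, of sizes between $\delta$ and $O(\delta)$. Its routes have $K^{O(1)}\delta$ hops, and its tokens have total rate $K^{O(1)}/\delta$. The passengers of a gate are either tokens or a single *elementary flow*. Such a flow has rate $K^{-7}(\delta/T)^2$ and crosses $O(K^2T/\delta)$ gates.

We call the clock *calm* if no packet waits more than $2m$ at a gate of size $m$, or more than $2m$ in total in one of its ploughs and the attached path.

**Lemma 2.** *A clock started empty stays calm. From any start, if these waits remain at most some $W\ge\delta$, the clock is calm after $K^{O(1)}W$ steps.*

*Proof.* Suppose the waits have been at most $W$. A token is then delayed by at most $K^{O(1)}W$ in all. So in $K^{O(1)}W$ steps, at most $K^{O(1)}W/\delta$ tokens and noise packets visit a gate or its ploughs. Similarly, an elementary flow brings at most $K^{-4}W\delta/T$ packets to a gate in $O(W)$ steps. Carriers and taps have load below $1/2$, so busy periods last $O(W)$.

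In the counting argument of Lemma 1, a noise packet adds at most two to any total wait. The wait at $v_0$ is at most $O(K)$ plus the number of tokens and noise packets. So the total wait in a plough and its path is at most $m+K^{O(1)}W/\delta$. The taps therefore bring at most $0.6(\ell+m)+K^{O(1)}W/\delta$ packets to the gate in $\ell$ steps.

It follows that all the waits are at most $m+W/K$. The first statement follows by induction on time, with $W$ twice the largest size. The second follows by iteration, since the durations of the rounds decrease geometrically. ∎

Assume from now on that the clock is calm. Call a delay *negligible* if it is at most $K^{O(1)}\sqrt\delta$ plus the number of passengers reaching the gate in $O(\delta)$ steps. By the counts above, negligible delays add up to $o(\delta)$ along any route.

**Lemma 3.** *Consider a gate of size $m$.*

*(i) If at most $0.6k$ ploughs have a token due within $10m$ of time $t$, a passenger arriving at $t$ has a negligible wait.*

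*(ii) Suppose all but $o(k)$ ploughs have a token due within $\beta\delta/4$ of $t$, followed by no other token for $10m$ steps. Then passengers arriving at or after $t$ leave after $t+\beta m$. The separation of two passengers arriving in $[t,t+\beta m]$ is at least halved, up to a negligible error.*

*Proof.* Any $\ell$ consecutive carrier packets are those injected in some time interval, apart from $O(K)$ at each end. They therefore include $\kappa\ell/k\pm K^{O(1)}\sqrt\ell$ tap packets. Up to such errors, a tap has rate $\kappa/k$ inside a train, rate $\kappa\lambda/k$ where the carrier is undelayed, and never more than $\kappa/k$. Noise affects only $O(K)=o(k)$ ploughs at a time.

For (i), the arrival bound in Lemma 2 shows that busy periods last less than $3m$. By Lemma 1, at least $0.39k$ ploughs deliver undelayed carrier during $[t-3m,t]$. The total rate of the taps is then at most $\kappa(0.61+0.39\lambda)<0.93$.

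For (ii), all but $o(k)$ trains cover the interval of length $\alpha m/2$ that ends at $t-3\beta m/2$. They build a queue of at least $(\kappa-1-o(1))\alpha m/2\ge4\beta m$, which keeps the gate busy beyond $t+\beta m$. These trains have ended by time $t$, so the arrival rate in $[t,t+\beta m]$ is below $1/2$. In a busy period, two departures are separated by the number of arrivals between them. ∎

A *signal* is a collection of token flows that supplies the ploughs of certain gates. Each token has a *signal time*, and each gate has a *lag*, the intended difference between due time and signal time. The signal *fires* at times $\tau_j$ if two conditions hold:

- Each of its flows has a token with signal time within $\beta\delta/8$ of each $\tau_j$. These tokens are due after the intended lags, up to $o(\delta)$.
- In any $O(\delta)$ steps, its other tokens are due at only $o(k)$ ploughs of each gate.

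**Lemma 4.** *There is a constant multiple $\Delta$ of $\delta$ with the following property. For $L\ge2\Delta$ and $D\ge\delta$ there is a chain of $O(D/\delta)$ gates, called a barrier, which passengers always cross in $O(D)$ steps. Suppose its signal fires at times $\tau_j$, and the zones $[\tau_j+L,\tau_j+L+D]$ are at least $4\Delta$ apart. Then for each zone $[a,b]$:*

*(i) passengers arriving in $[a,b]$ leave after $b$, within $\beta\delta/16$ of a common time in $[b,b+\Delta]$;*

*(ii) passengers arriving before $b+\Delta$ leave before $b+2\Delta$.*

*Passengers arriving farther than $\Delta$ from all zones cross in $o(\delta)$ steps.*

*Proof.* Begin with gates of size $\delta$ and lags $L,L+\beta\delta,\dots$, up to $L+D$. By Lemma 3(ii), they push every passenger that arrives after $a$ beyond $b$. By Lemmas 2 and 3(i), those that arrived before $b$ are out by $b+O(\delta)$.

Add further gates of lag $L+D$, choosing each size $m$ so that these passengers arrive in $[b,b+\beta m]$. Each such gate halves their spread, so a constant number of gates, all of size $O(\delta)$, gives (i). The other statements follow from Lemmas 2 and 3(i), once $\Delta$ is a large enough multiple of the largest size. ∎

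*The Clock.* There is one signal for each $q\in\{1,p_1,\dots,p_K\}$. Every plough supplied by signal $q$ has its own token flow, of rate $1/(K\delta)$. This flow crosses the five barriers below, in order, and then the plough. Only $\mathsf B_q$ depends on $q$. The signal time of a token is the time at which it leaves $\mathsf C$.

| Barrier | Supplied by | Zone for a firing at $\tau$ |
|---|---|---|
| $\mathsf R$ | reset | of length $K^3T$ |
| $\mathsf A$ | signal 1 | $[\tau+T/3,\ \tau+7T/6]$ |
| $\mathsf B_q$ | signal $q$ | $[\tau+2\Delta,\ \tau+(q-\frac12)T]$ |
| $\mathsf S$ | starter | of length $K^3\delta$ |
| $\mathsf C$ | signal 1 | $[\tau+T/4,\ \tau+T]$ |

On $\mathcal E$, each of these token flows injects at least once in any $K^3\delta/2$ steps. The $k$ flows of a gate inject only $o(k)$ tokens in $O(\delta)$ steps.

The *starter* is one token flow of rate $\delta^{-3}$, which visits all the ploughs of $\mathsf S$ in turn. The *reset* consists of $k_0$ token flows of rate $\delta^{-300}$. Each of them visits its own $K^2$ ploughs of every gate of $\mathsf R$. For these two signals the signal time is the injection time. By Lemma 1, we can choose lags $K^{O(1)}\delta$ and path lengths so that, without noise, an isolated token is due everywhere after the intended lag, up to $o(\delta)$.

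An *alarm* is an interval of $\delta^2$ steps in which more than $0.6k_0$ reset flows inject. A given interval is an alarm with probability at most $2^{k_0}(2\delta^{-298})^{0.6k_0}\le\Omega^{-0.59}$. In the absence of alarms, $\mathsf R$ is crossed in $o(\delta)$ steps, by Lemma 3(i).

**Lemma 5.** *Suppose one of the following holds.*

*(a) The clock starts empty. The first starter token is injected at a time $s\ge\delta^2$, before any alarm, with no other starter token and no noise within $2\delta^2$ steps.*

*(b) Every reset flow injects one token at time $s$, with no other reset token, no starter token and no noise within $2\delta^2$ steps.*

*Then there are times $\tau_j$, with $\tau_0\le s+\delta^2$ and $T\le\tau_{j+1}-\tau_j\le T+\Delta$, such that signal $q$ fires at the $\tau_j$ with $q\mid j$. This continues until a new alarm occurs.*

*Proof.* All lags are at least $2\Delta$, so the behavior of a barrier at a given time depends only on earlier signal times. We may therefore argue by induction on time.

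In case (a), tokens initially cross all barriers in $o(\delta)$ steps, and they are too sparse to activate a gate. The starter then causes $\mathsf S$ to release a bunch containing tokens of every flow.

In case (b), let $a$ be the start of the zone of $\mathsf R$. Tokens injected before $a-\Delta$ have ceased to affect the gates by time $a+O(K^2T)$. Those injected in $[a-\Delta,a]$ are too few to activate a gate. At time $a+K^3T+O(\delta)$, the barrier $\mathsf R$ releases a bunch containing tokens of every flow.

In both cases the bunch crosses the remaining barriers in $o(\delta)$ steps, and all signals fire at a common time $\tau_0$. The tokens that follow the bunch but precede the first zone of $\mathsf B_q$ were injected within $O(\delta)$ steps. They therefore touch only $o(k)$ ploughs of each gate.

Now let $q\mid j$. The tokens caught by $\mathsf B_q$ after the firing at $\tau_j$ include those injected in $[\tau_j+T/5,\tau_j+T/4]$, so every flow is represented. They leave $\mathsf B_q$ at time $\tau_{j+q-1}+T/2+O(K^2\delta)$. Whatever the starter does, they cross $\mathsf S$ in $O(K^3\delta)=o(T)$ steps. They are thus caught in the zone of $\mathsf C$ that belongs to $\tau_{j+q-1}$. Its release time defines $\tau_{j+q}$.

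It remains to count the tokens that reach $\mathsf B_q$ between this zone and the next. They leave $\mathsf A$ during $\tau_{j+q-1}+[0.49T,1.01T]$, which is well inside a zone of $\mathsf A$. By Lemma 4 they entered $\mathsf A$ at most $\Delta$ steps before that zone began. So they too were injected within $O(\delta)$ steps. Since queues preserve order, they are the only tokens of signal $q$ between two successive bunches. This gives the second condition for firing. ∎

*Trains and Pulses.* From now on we read time on the clock, rescaling it piecewise linearly so that $\tau_j$ becomes $jT$. Lengths change by a factor $1+O(\eta)$.

Each elementary flow first crosses its own barrier, supplied by a signal $q=p_i$, with $D=(1-\eta)qT$ and $L\in[qT,2qT]$. Packets that arrive in a zone are *regular*. The others, a fraction $O(\eta)$ in each period $qT$, are *strays*. Statements about positions will refer to regular packets.

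A *line* is a set of flows leaving one node, so it carries at most one packet per step. A *train* of mass $b$, period $\Pi$, phase $x$ and error $e$ has $(1+O(\eta))b$ packets in each period, and the $r$-th of them passes at time $x+r\pm e$ modulo $\Pi$. By merging elementary flows at one node we obtain a train of period $qT$, with any phase and error $O(\eta qT)$. Its mass can be any multiple of $qT/K^7$ up to $qT/K^5$.

The cascade is built one node at a time, each node receiving lines from earlier nodes. Every node and line comes in $1/\eta$ copies, with phases equally spaced over its period. We call these copies an *orbit*. Below we describe one copy of each node. The others are its translates by multiples of $\eta Q$, where $Q$ is the largest period involved.

We take $1/\eta$ to be a power of two, and every period involved will divide $Q$ with odd quotient. The translates therefore use each copy of each input exactly once. Consequently, *an input of period $\Pi$ can be taken at any phase, at the cost of an extra error $\eta\Pi$.* When we count nodes or pulses, we count orbits.

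The number $V$ of orbits will be $K^{O(1)}$, and will not depend on $\eta$. Let $1/\eta$ be the least power of two above $V^2K^{20}$, and put

$$u_\Pi=\Pi/K^6,\qquad g_\Pi=\Pi/K^7,\qquad\zeta_\Pi=\eta VK^3\Pi .$$

These are the unit of displacement, the safety margin and the scale of errors. They satisfy

$$KV\zeta_Q=o(g_\Pi)\qquad\text{whenever }Q\le K^2\Pi. \tag{4}$$

We drop the subscripts when the period is clear. We first describe the periodic regime, and treat the transient in Lemma 9.

Two bounds hold by induction along the construction. At a node of period $\Pi$, at most $\zeta_\Pi$ strays and noise packets arrive per period, and no packet waits more than $\Pi$. Indeed, each flow at the node will have period at most $K^2\Pi$, and will have crossed at most $V$ nodes, none of larger period than its own. The strays arriving in one period were thus injected within a time $O(VK^2\Pi)$, which gives the first bound. The second follows because the regular mass per period will be $o(\Pi)$.

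Hence strays, noise and the rescaling of time change departure times by $O(\zeta_\Pi)$. Up to this error, regular packets with arrival times $a_1\le a_2\le\cdots$ depart at

$$d_r=\max_{j\le r}\,(a_j+r-j). \tag{5}$$

A *$\Pi$-pulse ending at $F$* is a node with traffic of its own, of period $\Pi$. This traffic arrives within $[F-2Ku,\,F-u+g/4]$. If no other regular packet is ahead of it, its service ends at $F+O(\zeta)$. Two trains of mass $u$ and equal phase form a pulse. Each pulse will be crossed by at most one further line, whose packets we again call passengers.

**Lemma 6 (sweep).** *Suppose a line has no packets in $(f-3Ku,f-g/2)$ modulo $\Pi$, and mass $o(\Pi)$ between consecutive such intervals. Let $D\ge u$. Using $\lceil D/(u-g)\rceil$ pulses of period $\Pi$, we can make the $r$-th packet after such an interval, arriving at time $s$, leave at*

$$\max\big(s+O(V\zeta),\ f+D+r+O(\zeta)\big). \tag{6}$$

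*The pulses' own traffic is delayed by only $O(\zeta)$.*

*Proof.* Send the line through pulses whose ends advance from $f$ to $f+D$ in equal steps, of size between $u/3$ and $u-g$. At each pulse the passengers arrive after the pulse's own traffic. They come on a line, so by (5) the $r$-th leaves at the later of its arrival time and $F+r$, up to $O(\zeta)$. In particular, all of them have left before the pulse's traffic of the next period arrives. Iterating gives (6), because by (4) the last step exceeds the accumulated error. ∎

When the second term of (6) dominates, the earlier timing errors of the line are erased.

The periods we use are $P_{i,j}=Tp_i\cdots p_j$. For $i<j$ write

$$Q=P_{i,j},\qquad P=P_{i,j-1},\qquad P'=P_{i+1,j},\qquad M=Q/P=p_j .$$

**Lemma 7.** *Using $K^{O(1)}$ pulses of periods $P$ and $P'$, a train of period $P$, mass $b\le Ku_P$ and error $O(\zeta_P)$ can be turned into a train of period $Q$, mass $Mb$ and error at most $\zeta_Q$.*

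*Proof.* Let the trains start at the multiples of $P$, and put $G=P/p_i=P'/p_j$. Then $Mb$, $Ku_P$ and $Ku_{P'}$ are all $o(G)$.

Sweep with period $P'$ from $0$ to $G/2$. The multiples of $P$ and $P'$ lie in $G\mathbb Z$ and coincide only at multiples of $Q$. So only the trains at multiples of $Q$ move. Next sweep with period $P$ from $G/2$ to $P$. This joins each displaced train to the following one, and leaves the others in place.

Repeat both sweeps starting from $P,2P,\dots,(M-2)P$. There is then one train in each period $Q$. By (4), the hypotheses of Lemma 6 hold throughout. A final sweep of period $P$ and length $G/2$ reduces the error to $O(\zeta_P)\le\zeta_Q$. ∎

*A Nearly Reversible Engine.* Lemma 7 loses a power of $K$ each time the period is increased, so repeating it would give only polynomial queues. We use it only to prepare a reusable set of flows.

A *kit* of period $Q$ consists of *strands* $X_i$ and $Y_i$, of mass $iu_Q$ for $1\le i\le K$, and $K(K+1)$ *primers*, of mass $g_Q$. It is *charged* if each of these is a train with error at most $\zeta_Q$.

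**Lemma 8.** *Discharging $M$ kits produces $MK(K+1)/2$ pulses of period $Q$. The kits can then be charged again using $1+O(1/K)$ times as many pulses of period $P$.*

*Proof.* Here $u$, $g$ and $\zeta$ refer to $Q$. Say that a strand is *spread* over an interval with error $E$ if, in each period, its packets lie within $E$ of the interval, and its cumulative count is within $E$ of that of its mass distributed uniformly there. A train is spread over its own interval.

The following fact keeps the errors under control. Suppose strands of masses $iu$ and $ju$ are spread over the same interval with error $E$. Suppose they merge, travel together, and emerge as one train with error $O(\zeta)$. *Then each is spread over the interval of that train with error $E+O(\zeta)$.*

To see this, let $x$ and $y$ be their cumulative counts, and write

$$x=\frac{i}{i+j}\,(x+y)+\frac{jx-iy}{i+j}. \tag{7}$$

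Before the merge, the last term has absolute value at most $E$. FIFO service preserves the order of the packets, so afterwards it is at most $E+1$. The first term is uniform up to $O(\zeta)$, because $x+y$ counts a train. The same argument applies to $y$.

Discharging and charging take $K$ stages each. Thus $E=O(K\zeta)$ throughout, which is $o(g_P)$ by (4).

*Discharging.* At stage $w=1,\dots,K$, the strands with indices at most $w$ are spread over an interval $[s,s+wu]$. The strands $X_w$ and $Y_w$ join at this stage as trains. For $i=1,\dots,w$, send $X_i$ and $Y_{w+1-i}$ to a new node, together with two unused primers of phase $s-3g/2$.

The primers arrive first and occupy the node until $s'=s+g/2$. The strands have combined rate $(w+1)/w$, so their $r$-th packet arrives by time $s+r+O(E)<s'+r$. By (5) they leave as a train of mass $(w+1)u$, phase $s'$ and error $O(\zeta)$. This error comes from the primers, and does not involve $E$. The node is a pulse ending at $s'+(w+1)u$, and by (7) the strands are ready for the next stage. One kit gives $K(K+1)/2$ pulses.

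*Charging.* At stage $w=K,\dots,1$, the strands with indices at most $w$ are spread over intervals of length $(w+1)u$. For $i=0,\dots,w$, pair $X_i$ with $Y_{w-i}$, where $X_0$ and $Y_0$ are empty. Take this pair from each of the $M$ kits, at phases $s,s+P,\dots,s+(M-1)P$, and merge all of them at one node.

The resulting line has one group of mass $wu$ in each period $P$, so a single sweep of period $P$ serves all $M$ kits. By (5), the $r$-th packet of a group passes by time $s+u+r+O(E)$. Sweep from $s$ to $s+u+g$. By (6), each group becomes a train with error $O(\zeta_P)\le\zeta$.

Now separate the strands. By (7) they are spread over intervals of length $wu$. The strands $X_w$ and $Y_w$ had no partner, so they are trains with error at most $\zeta$ and are charged.

Each used primer lies on a line within an interval of length $2g$. It is charged in the same way, for $M$ kits at once, by a sweep of length $2g$.

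The strands need $K(K+3)/2$ sweeps, each with $\lceil M(K+1)/(K-1)\rceil$ pulses. The primers need $K(K+1)$ sweeps, each with $O(M/K)$ pulses. Since $M>K$, the total is as claimed. The charged kits satisfy the same error bound as at the start, so the cycle can be repeated. ∎

*The Cascade.* We give each period $P_{i,j}$ with $i<j$ an *engine* of $M$ kits, and create pulses on request. A request for the period $P_{i,i}$ is met with two fresh trains from the clock. A request to an engine is met with its next discharging node. If its kits are exhausted, they are first charged, through requests for the period $P_{i,j-1}$.

Prepare the engines in the order $j=2,\dots,K$, and for each $j$ in the order $i=j-1,\dots,1$. Each strand and primer starts as a fresh train of period $P_{i,i}$, and is brought to period $P_{i,j}$ by $j-i$ applications of Lemma 7. This calls only on engines already prepared. After preparing the engine for $P_{1,j}$, request one pulse from it, with no passengers.

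Every node receives its inputs from earlier nodes, so the cascade is acyclic and its routes are simple. All the preparations together make $K^{O(1)}$ direct requests. By Lemma 8, the total numbers $R(\cdot)$ of requests satisfy

$$R(P_{i,j-1})\le\big(1+O(1/K)\big)R(P_{i,j})+K^{O(1)}.$$

There are only $K$ values of $j$, so $V=K^{O(1)}$, as promised. Every node of the cascade has load $o(1)$.

**Lemma 9.** *Suppose the clock runs as in Lemma 5 for $L$ steps, where $\delta^2\le L\le\Omega$. Then, whatever the initial state of the cascade, one of its queues exceeds $D=L/(V^2K^{10})$ during this time.*

*Proof.* Suppose not. Let $Q=P_{1,j}$ be the first such period with $u_Q>2D$. It exists because $P_{1,K}\ge K^K$, and it satisfies $j\ge2$ and $Q\le2K^8D$.

Consider the orbits created up to the first pulse of this engine. All their periods divide $Q$. Once the earlier orbits are in the periodic regime, packets that crossed them before that time are gone within $O(VD)$ steps. The queues of the next orbit then drain in $O(D+Q)$ steps, and that orbit enters its periodic regime too.

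All these orbits therefore reach the periodic regime within $O(V^2D+VQ)=o(L)$ steps. At the first pulse, two trains of mass $u_Q$ arrive together. They build a queue of $(1-o(1))u_Q>D$, a contradiction. ∎

*The Network.* Take a clique of $\lfloor\sqrt N\rfloor$ hubs, and divide the other nodes evenly among them as leaves. Route each packet through the hub of its source and the hub of its destination. Then $B=(2+o(1))N^{3/2}$ and $\gamma\sim\rho/(2\sqrt N)$.

Let $K$ be the largest integer with $\delta^{1000}\le N^{\min(\varepsilon,1)}$. A machine has at most $\delta^2$ nodes, and at most $\delta$ flows of total rate at most $\delta$. Install $\lfloor\sqrt N/\delta^3\rfloor$ disjoint machines on the leaves, adding the edges they need.

Each other leaf creates packets addressed outside the machines at a rate $\gamma'\sim\gamma$. To realize a flow of rate $r$, assign $\lfloor r/\gamma'\rfloor$ unused leaves to it as sources. Divert these packets of each source along the route of the flow and then to the hub of the source, where they resume their original path. This takes two more edges per source. It uses $o(N)$ sources in all, and the rate errors and noise are as small as we assumed.

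The network has $O(N)$ edges. The betweenness of each hub is unchanged, and all other nodes have load below $\rho$. Hence $B$ is unchanged. We can leave the leaves of one hub untouched. That hub is then a separator, which gives $B_T\ge(2-o(1))N^{3/2}$. So $B=(1+o(1))B_T$.

Put $L_*=\Omega^{0.55}$ and start the network empty. With probability $1-o(1)$, a given machine satisfies $\mathcal E$, has no alarm before $L_*$, and meets condition (a) of Lemma 5 at some $s\le\delta^4$. For each $t\in[\delta^6,L_*]$, Lemma 9 then gives a queue of size $t/K^{O(1)}$ before time $t/2$.

A queue shrinks by at most one per step. So this machine contributes at least $t/\delta$ to the left side of (2). By Markov's inequality, with probability $1-o(1)$ at least half of the machines do so. This proves (2), since $N\gamma\le\sqrt N$ and $L_*\ge e^{\sqrt K}$, while $K$ is a fixed power of $N$ up to rounding.

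Finally, consider one machine in the stationary state during $[0,3L_*]$. For $s\in[L_*,2L_*)$, let $\mathcal R_s$ be the event that condition (b) of Lemma 5 holds at $s$ and that every alarm contains $s$. These events are disjoint, and each has probability $(1-o(1))/\Omega$.

On $\mathcal E\cap\mathcal R_s$ some queue exceeds $L_*/\delta^4$. Otherwise Lemma 2, with $W=L_*/\delta^2$, would make the clock calm well before $s$. Lemma 5 would start it, and Lemma 9 would produce such a queue after all. Summing $n(t)$ over $0\le t<4L_*$, we obtain

$$4L_*\,\mathbb E\,n\ \ge\ \frac{L_*}{2\Omega}\cdot\frac12\Big(\frac{L_*}{\delta^4}\Big)^2 .$$

Thus $\mathbb E\,n\ge\Omega^{0.1}/(16\delta^8)\ge\exp(N^c)$, which completes the proof of (B). ∎

In summary, maximal betweenness gives the correct congestion threshold in the limit of infinite time, but in the worst case it does not guarantee free flow on polynomial time scales. At any fixed load between $1/3$ and $1$, the largest possible stationary mean backlog is $\exp(N^{\Theta(1)})$, even among routings that asymptotically attain the topological bound. It remains open whether this happens with random tie-breaking at loads up to $1/3$, and whether shortest path or hub avoidance routing on random scale-free networks always keeps the backlog polynomial.
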